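# The Cost of Direct Membership Reasoning for Finite Sets with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the size of refutations in the calculus of Bansal, Barrett, Reynolds and Tinelli for finite sets with cardinality constraints. The calculus reasons about membership directly instead of encoding elements as singleton sets. We determine the worst-case cost of this choice, treating the arithmetic solver as an oracle. Under a restriction on rule order that secures soundness, the shortest refutation of $m$ constraints has worst-case size $2^{\Theta(m^2)}$. After the singleton encoding, size $2^{O(m)}$ always suffices. We then allow an arithmetic conflict to be any system of linear equations and inequalities over the cardinalities of Boolean combinations of the input's sets. With $k$ element variables, the worst-case number of conflicts needed becomes $2^{\Theta(k\log k)}$, even for inputs of size polynomial in $k$. Up to a constant factor in the exponent, no solver with such an interface improves in the worst case on enumerating all equality arrangements of the element variables.

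## 1. Introduction

An SMT solver for finite sets with cardinality divides its work between two procedures. One reasons about sets and their elements. The other is a solver for linear integer arithmetic, which receives constraints on the sizes of sets and reports conflicts. The cost of the combination depends on how many conflicts must be found before the input is refuted.

The calculus of Bansal, Barrett, Reynolds and Tinelli [BBRT18], implemented in CVC4, has this architecture. It handles a constraint $x\in S$ by dedicated tableau rules. The alternative is to replace $x$ by a set of cardinality one, which doubles the number of Venn regions for each element variable. Bansal et al. exhibit inputs on which their procedure is much faster than one based on that encoding. They prove termination without a quantitative bound, and leave the search for the most efficient strategy to future work.

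In this paper, we first determine how much a better strategy can achieve. We consider *proper* derivations, in which the rules that introduce terms into the cardinality graph never subdivide a node that is already subdivided. Some restriction is necessary, since the printed rules can otherwise refute a satisfiable input. The shortest proper refutation of $m$ constraints has worst-case size $2^{\Theta(m^2)}$, although there are only $2^{O(m)}$ Venn regions. One input with 42 constraints already needs more than $10^{22}$ distinct arithmetic conflicts. After the singleton encoding, the same calculus always has a refutation of size $2^{O(m)}$ with one arithmetic conflict.

We then determine how much better rules can achieve. We let the set solver name arbitrarily many Boolean combinations of the input's sets and pass arbitrary linear equations and inequalities about their cardinalities. We charge only for arithmetic conflicts. For $k$ element variables, $k^k$ conflicts always suffice, and there are inputs of polynomial size that need $2^{\Omega(k\log k)}$. The singleton encoding turns those inputs into a single arithmetic problem of size $2^{O(k)}$.

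### 1.1. Related work

Zarba's decision procedure [Zar02] begins by guessing, among other things, which element variables are equal and which Venn region contains each of them. Our first lower bound shows that the calculus of [BBRT18] can be forced to enumerate such placements. Suter et al. [SSK11] use the singleton encoding. Kuncak and Rinard [KR07] give a polynomial reduction to arithmetic that uses fresh variables to describe a few nonempty regions. Both encodings lie outside the interface to which our lower bounds apply.

We know of no published bounds on the size of refutations in the calculus. The closest lower bounds are those for the diamond formulas of Strichman et al. [SSB02] and their generalization by Hadarean et al. [HHK15], who prove a factorial bound for a concurrency problem. These count theory conflicts over the fixed atoms of a formula with disjunctions. Section 3.1 follows their method of finding many assignments, no two of which share a conflict. Robere et al. [RKG18] study the additional power that new atoms give to SMT solvers. Our inputs are conjunctions, and both lower bounds allow new atoms.

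Section 4.2 uses the fact that a convex set containing several points contains their average. Arguments of this kind, with two points, appear in work on branching proofs [DT20] and in the midpoint lemma of Lubin et al. [LVZ22]. We average a growing number of points, found by an argument modeled on the proof of the sunflower lemma [ER60].

### 1.2. Formal Preliminaries

Element variables $x,y$ range over an infinite domain, set variables $S,T,U$ over its finite subsets, and arithmetic variables over $\mathbb N$. Set terms are built from set variables, $\emptyset$ and singletons $\{x\}$ by union $\sqcup$, intersection $\sqcap$ and difference $\setminus$. We write $\circ$ for any of these operators, $\approx$ for equality, and $s^I$ for the value of $s$ in an interpretation $I$. Each set term $s$ has an associated arithmetic variable $c_s$. The other arithmetic variables are *auxiliary*.

An *input* is a finite set $\mathcal C=\mathcal S_0\cup\mathcal M_0\cup\mathcal A_0$, where:

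- $\mathcal S_0$ consists of constraints $S\approx T$, $S\not\approx T$, $S\approx\emptyset$, $S\approx\{x\}$, $S\approx T\circ U$, $x\in S$, $x\notin S$ and $c_S\approx\mathsf{card}(S)$;
- $\mathcal M_0$ consists of equalities and disequalities between element variables;
- $\mathcal A_0$ consists of linear constraints over auxiliary variables and the variables $c_S$ occurring in $\mathcal S_0$.

As in [BBRT18, Restriction 3.1], each set variable is an operand of at most one term $T\circ U$. We also take $T$ and $U$ to be distinct. Both conditions can be met by introducing copies $T'\approx T$.

## 2. A Cost Model for the Calculus

### 2.1. The rules

We recall the calculus from [BBRT18, Section 3]. A state is either $\mathsf{unsat}$ or a tuple $\langle\mathcal S,\mathcal M,\mathcal A,\mathcal G\rangle$, where $\mathcal G$ is a directed graph whose nodes are set terms. Derivations start from the input and the empty graph. A *refutation* is a derivation tree all of whose branches end in $\mathsf{unsat}$. Its *size* is its number of states.

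A set term is *relevant* if it occurs in $\mathcal S$ or is a node. A membership or element literal is *known* if it belongs to $\mathcal S\cup\mathcal M$ up to the asserted equalities. A leaf $l$ of $\mathcal G$ is *live* unless it is $\emptyset$ or $l\approx\emptyset$ belongs to $\mathcal S$. We write $\mathcal L(s)$ for the set of live leaves below $s$, where a node counts as below itself.

**Membership rules.** Propagation rules add any membership literal about $s$, $t$ or a relevant term $s\circ t$ that is forced by known literals about the other two. Similar rules handle singletons. There are two kinds of *split*:

- A known member of $s\sqcup t$ that is not known to be in either operand is placed in $s$ or in $t$.
- If $s\sqcap t$, $t\sqcap s$ or $s\setminus t$ is relevant and $x\in s$ is known, an undecided literal $x\in t$ is decided.

The rule Set Disequality gives a fresh witness to a disequality that has none, branching on the side that contains it. Contradictory literals, or $x\in\emptyset$, close a branch.

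**Graph rules.** The Introduce rules add the following nodes:

- $\emptyset$, each singleton, and each variable with a $\mathsf{card}$ constraint;
- either side of an equality, once the other side is a node;
- an input term $T\sqcup U$ once one operand is a node, $T\sqcap U$ once both are, and $T\setminus U$ once $T$ is.

Adding $T\circ U$ also adds $T$, $U$ and the three *cells* $T\setminus U$, $T\sqcap U$, $U\setminus T$. Each operand receives edges to the two cells it contains, and a union receives edges to all three.

Two rules act on an equality $s\approx t$ between nodes. If one of $\mathcal L(s)$, $\mathcal L(t)$ properly contains the other, Merge I asserts that the extra leaves are empty. If they are incomparable, let $L_1=\mathcal L(s)\setminus\mathcal L(t)$ and $L_2=\mathcal L(t)\setminus\mathcal L(s)$. Merge II gives each pair $l_1\in L_1$, $l_2\in L_2$ a common child $l_1\sqcap l_2$. We call these children *merged* nodes and all other nodes *introduced*.

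Guess Empty Set branches on $l\approx\emptyset$ or $l\not\approx\emptyset$ for a leaf $l$.

**Interaction rules.** Members Arrangement decides an undecided equality between two known members of a leaf $l$. It applies unless $\mathcal A$ contains a bound $c_l\ge b$ with $b$ at least the number of equality classes of known members of $l$. Propagate Minsize adds $c_s\ge b$ when $s$ has $b$ known members that are known to be distinct, unless $\mathcal A$ has a bound at least as strong. Guess Lower Bound branches on $c_l\ge b$ or $c_l<b$.

Finally, let $\hat{\mathcal G}$ consist of $c_s=\sum_{l\in\mathcal L(s)}c_l$ and $c_s\ge0$ for every node $s$, together with $c_\emptyset=0$ and $c_{\{x\}}=1$ for those nodes. Arithmetic Contradiction closes a branch when $\mathcal A\cup\hat{\mathcal G}$ has no solution.

We use one result about these rules.

**Proposition 2.1** ([BBRT18, Proposition 4.5 and its proof]). *If no membership rule applies to a state $\langle\mathcal S,\mathcal M,\mathcal A,\mathcal G\rangle$ of a derivation, then $\mathcal S\cup\mathcal M$ has a model in which element variables are equal only if known to be equal, and every relevant term denotes the set of its known members.*

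### 2.2. Proper derivations

Bansal et al. rely on the invariant that the leaves below a node are disjoint. The following restriction enforces it.

**Restriction 2.2.** We consider only *proper* derivations: those in which no Introduce rule adds edges out of a node that already has children. For example, a derivation is proper if all introductions precede all merges.

**Example 2.3.** The input $\{T\approx T',\ S\approx T\sqcup U,\ c_T\approx\mathsf{card}(T),\ x\in T\}$ is satisfiable but has an improper refutation. Introduce $\emptyset$, $T$ and $T'$, merge $T$ with $T'$, and then introduce $T\sqcup U$. Merge I now declares $T\setminus U$ and $T\sqcap U$ empty, and both branches of a split on $x\in U$ close. ∎

An input term or introduced node is its own only *factor*. A merged node has the factors of its two parents, and denotes their intersection. A node *asserts* $T$ if it has a factor $T$, $T\sqcap U$, $U\sqcap T$ or $T\setminus U$. It *denies* $T$ if it has a factor $U\setminus T$. Two nodes *clash* if one asserts a variable that the other denies. Clashing nodes are disjoint in every interpretation. Also, every node is a subset of its parents in every interpretation.

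**Lemma 2.4.** *In every state of a proper derivation, the following hold for each node $r$.*

1. *Distinct leaves below $r$ clash.*
2. *In every model of $\mathcal S$, the node $r$ is the union of $\mathcal L(r)$.*

*Proof.* We use induction on the derivation. Enlarging $\mathcal S$ preserves both properties. An Introduce rule adds edges only out of variables and unions. These have no parents and, by properness, no earlier children. Their new children clash pairwise and cover them.

Consider Merge II on $s\approx t$. Two distinct new leaves have distinct parents in $L_1$ or distinct parents in $L_2$, so they clash. A new leaf below an old node $r$ has a parent below $r$, and that parent clashes with every other old leaf below $r$. This proves (1).

In a model of $\mathcal S$, an element of $l_1\in L_1$ lies in $s$, hence in $t$, hence in some $l_2\in\mathcal L(t)$. By (1), $l_2\notin\mathcal L(s)$. Thus $l_1$ is the union of its new children. The same holds for $L_2$, which proves (2). ∎

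In particular, Merge I is sound, and the true cardinalities in any model of $\mathcal S$ satisfy $\hat{\mathcal G}$.

### 2.3. Conflicts and covers

A *region* of an input $\mathcal C$ is any term built by $\sqcup,\sqcap,\setminus$ from $\emptyset$ and the set variables and singleton terms occurring in $\mathcal C$.

**Definition 2.5 (Covers).** A *conflict* is a finite system $\Gamma$ of linear equations and inequalities over variables $c_s$, with $s$ a region, such that $\mathcal A_0\cup\Gamma$ has no solution. An interpretation $I$ *satisfies* $\Gamma$ if the values $c_s=|s^I|$ do. A *cover* is a finite set of conflicts such that every model of $\mathcal S_0\cup\mathcal M_0$ satisfies at least one of them.

A *graph conflict* is a conflict consisting of constraints from systems $\hat{\mathcal G}$ and of bounds $c_t\ge b$ or $c_t<b$ on relevant terms. Here the graphs and terms may come from any states of any proper derivations from $\mathcal C$.

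**Lemma 2.6.** *A proper refutation with $N$ applications of Arithmetic Contradiction yields a cover by at most $N$ graph conflicts.*

*Proof.* Take the system $(\mathcal A\setminus\mathcal A_0)\cup\hat{\mathcal G}$ at each application. Let $I$ be a model of $\mathcal S_0\cup\mathcal M_0$. Choosing values for fresh witnesses as they appear, we can follow a branch along which $I$ satisfies $\mathcal S$, $\mathcal M$ and $\mathcal A\setminus\mathcal A_0$. Only Arithmetic Contradiction can close this branch. By Lemma 2.4, $I$ also satisfies its final system $\hat{\mathcal G}$. ∎

**Remark 2.7.** Covers also account for clause learning. Suppose a solver derives the empty clause from negated conflicts and from lemmas that hold in all models of $\mathcal S_0\cup\mathcal M_0$, with $c_s$ read as $|s|$ and witnesses suitably chosen. Then its conflicts form a cover. The definition does exclude conflicts that mention auxiliary variables, fresh set variables or new singleton terms. It also requires arithmetic disequalities to be split into inequalities.

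## 3. Calculus Complexity

### 3.1. Lower bound

For $n,k\ge1$, let $\mathcal C_{n,k}$ consist of

$$
\begin{gathered}
W_0\approx P\sqcup U_0,\qquad W_j\approx W_{j-1}\sqcup U_j\quad(1\le j\le n),\qquad W_n\approx Q\sqcup V,\\
P'\approx P,\qquad Q'\approx Q,\qquad Z\approx P'\sqcup Q',\\
c_{W_n}\approx\mathsf{card}(W_n),\qquad c_Z\approx\mathsf{card}(Z),\qquad c_{W_n}<c_Z+k,\\
x_i\in W_n,\quad x_i\notin Z\quad(1\le i\le k),\qquad x_i\not\approx x_j\quad(1\le i<j\le k).
\end{gathered}
$$

This input is unsatisfiable, because $Z\subseteq W_n$ and $W_n\setminus Z$ has $k$ distinct members. The variant $\mathcal C'_{n,k}$ replaces the disequalities by

$$D_i\approx D_{i-1}\sqcup D_i',\qquad x_i\in D_i,\qquad x_i\notin D_{i-1}\qquad(1\le i\le k).$$

These also force the $x_i$ to be distinct, and $\mathcal C'_{n,k}$ has only $n+5k+8$ constraints.

Call an element *ordinary* if it lies in $U_0,V,W_0,\dots,W_n$ and in none of $P,P',Q,Q',Z$. A *$P$-twin* of an ordinary element lies in the same set variables and additionally in $P,P',Z$. A *$Q$-twin* is defined likewise, with $Q,Q',Z$. We first show that the calculus cannot separate an element from its twins without also fixing its membership in every $U_j$.

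**Lemma 3.1.** *Let $t$ be a relevant term in a proper derivation from $\mathcal C_{n,k}$ or $\mathcal C'_{n,k}$. Suppose that, in some interpretation, $t$ contains an ordinary element $e$ but omits a $P$-twin and a $Q$-twin of $e$. Then for each $1\le j\le n$, some cell of $W_{j-1}\sqcup U_j$ is a factor of $t$. Moreover, no $D_i$ or $D_i'$ occurs in $t$.*

*Proof.* Partition the set variables into *blocks*. The two operands of each union form a block, and every other variable forms a block by itself. Each factor other than $\emptyset$, and each side of an input equality, belongs to one block. Regard the input equalities between sets as edges between blocks. They form the cycle

$$\{P,U_0\},\ \{W_0,U_1\},\ \dots,\ \{W_{n-1},U_n\},\ \{W_n\},\ \{Q,V\},\ \{P',Q'\},$$

with $\{Z\}$ attached to $\{P',Q'\}$. The variables $D_i,D_i'$ lie in a separate component.

Every relevant term is $\emptyset$, an input term or a node. To each such $r\ne\emptyset$ we assign a subgraph $H(r)$ of the block graph. For an input term or introduced node, it is the term's block. For a merged node $l_1\sqcap l_2$, it is $H(l_1)\cup H(l_2)$ together with the equality that was merged. This is an input equality, since all others have $\emptyset$ as a side.

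The subgraph of a child contains that of its parent. Hence $H(l_1)$ and $H(l_2)$ contain the respective ends of the added edge. By induction, $H(r)$ is connected, and its vertices are the blocks of the factors of $r$.

Every factor of $t$ contains $e$, so none belongs to $\{P',Q'\}$ or $\{Z\}$. Some factor omits the $P$-twin, and it must therefore belong to $\{P,U_0\}$. Similarly, some factor belongs to $\{Q,V\}$. Thus $H(t)$ contains the path between these two blocks that avoids $\{P',Q'\}$, and does not meet the separate component.

In particular, $H(t)$ contains each edge $W_j\approx W_{j-1}\sqcup U_j$. So $t$ descends from a node that was once a leaf below $W_{j-1}\sqcup U_j$. Every such node has a cell of this union as a factor. ∎

**Proposition 3.2 (Lower bound for the calculus).** *Every cover of $\mathcal C_{n,k}$ or $\mathcal C'_{n,k}$ by graph conflicts has at least*

$$\binom{2^n+k-1}{k}\ \ge\ \frac{2^{nk}}{k!}$$

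*members. Every proper refutation applies Arithmetic Contradiction at least that many times.*

*Proof.* Fix a cover, and let $K$ exceed every numeral in it. For each multiset $\mu=\{u^1,\dots,u^k\}$ of vectors in $\{0,1\}^n$, define $I_\mu$ as follows.

- The $x_i$ denote distinct ordinary elements $e_i$, with $e_i\in U_j$ exactly when $u^i_j=1$, for $1\le j\le n$.
- In the variant, $e_i$ also lies in $D_i',D_i,\dots,D_k$, and in no other variable of that component.
- Each $e_i$ has $K$ $P$-twins and $K$ $Q$-twins. The sets have no other elements.

Then $I_\mu$ is a model of $\mathcal S_0\cup\mathcal M_0$, with $|W_n|=|Z|+k$. Let $\Gamma$ be a conflict in the cover that it satisfies. We show that $\Gamma$ determines $\mu$.

Fix $i$ and delete $e_i$ from every set variable. There are no singleton terms, so this deletes $e_i$ from every region. The resulting cardinalities satisfy $\mathcal A_0$ and must therefore violate $\Gamma$.

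Deletion preserves upper bounds and $c_\emptyset=0$. It also preserves each equation $c_s=\sum_{l\in\mathcal L(s)}c_l$. Indeed, these leaves are disjoint subsets of $s$ in every interpretation, so the equation says exactly that they cover $s$. Thus the violated constraint is a bound $c_t\ge b$, where $e_i\in t^{I_\mu}$ and $|t^{I_\mu}|=b<K$.

A region contains either all or none of the $K$ $P$-twins of $e_i$, and likewise for its $Q$-twins. Hence $t$ contains none of them, and Lemma 3.1 applies. The cells it provides contain $e_i$, so each is $W_{j-1}\sqcap U_j$ or $W_{j-1}\setminus U_j$, according to $u^i_j$.

Now consider any $I_\nu$. Every element of $t^{I_\nu}$ has vector $u^i$. Since $t$ mentions no $D$-variable, it contains all ordinary elements with that vector and none of their twins. So $|t^{I_\nu}|$ is the multiplicity of $u^i$ in $\nu$, and $b$ is its multiplicity in $\mu$.

This holds for every $i$. If $I_\nu$ satisfies $\Gamma$, then $\nu\supseteq\mu$, and so $\nu=\mu$. The cover therefore has a different conflict for each multiset. The last claim follows from Lemma 2.6. ∎

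**Example 3.3.** The input $\mathcal C_{20,4}$ has 42 constraints. Each of its proper refutations uses at least $2^{80}/24>10^{22}$ distinct arithmetic conflicts. ∎

### 3.2. Upper bound

**Proposition 3.4 (Upper bound for the calculus).** *Let $\mathcal C$ be unsatisfiable. Let $n\ge1$ bound its total number of set variables and set equalities, and let $k$ be its total number of element variables and set disequalities. Then $\mathcal C$ has a proper refutation of size $2^{O(n+nk+k\log(k+1))}$. If $k=0$, this refutation applies Arithmetic Contradiction only once.*

*Proof.* We construct the refutation in three stages.

*Building the graph.* Apply the Introduce rules exhaustively, creating $O(n)$ nodes. Then take each input equality between nodes in turn, and apply the merge rule that is applicable, if any.

After each Merge II, apply Guess Empty Set to every new leaf $l$ that clashes with itself. The branch $l\not\approx\emptyset$ closes in $O(n)$ steps. Set Disequality provides a witness, and the case in which it belongs to $\emptyset$ closes at once. In the other case, we propagate its membership to the two clashing factors of $l$, which are at nesting depth $O(n)$. Continue on the branch $l\approx\emptyset$.

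After this pruning, the live leaves below any node clash pairwise but not with themselves. They describe disjoint nonempty sets of truth assignments to the set variables, so there are at most $2^n$ of them. Each merge thus creates at most $4^n$ nodes, and this stage has size $2^{O(n)}$. At its end,

$$\mathcal L(S)=\mathcal L(t),\qquad \mathcal L(T\circ U)=\mathcal L(T)\circ\mathcal L(U)\tag{3.1}$$

for every input equality $S\approx t$ between nodes and every introduced node $T\circ U$. The first identity holds once its equality has been processed. Later steps preserve it, since they remove a live leaf everywhere or replace it everywhere by its children. The second holds because a live leaf lies below at most one of the three cells. That fact depends on the pruning.

*Placing the elements.* Now apply Members Arrangement, Propagate Minsize and the membership rules exhaustively, in a fixed order, but omit the splits for merged nodes.

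A branch has at most $k$ element variables, including witnesses. It makes $O(nk)$ choices in membership splits and Set Disequality. It makes at most $k^2$ choices in Members Arrangement, at most $k$ of which assert an equality. Hence there are at most $2^{O(nk)}(k^2+1)^k$ branches. Each step adds a new literal or bound, so each branch has length at most $2^{O(n)}(k+1)^2$. If $k=0$, there is no branching.

We claim that the omitted splits do not apply at the end of an open branch. Propagation gives two facts there. A known member of a node is a known member of its ancestors. It is also a known non-member of every node that clashes with that node.

Let $\mathcal G_0$ be the graph after the introductions, and let $\mathcal G_j$ be the graph after the $j$th application of Merge II. We show by induction on $j$ that a known member $x$ of an introduced node is a known member of some leaf of $\mathcal G_j$ below it. For $j=0$, this follows from the splits for introduced nodes.

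Suppose $\mathcal G_{j+1}$ merges $s\approx t$ and $x\in l_1$ is known for some $l_1\in L_1$. Then $x\in s$ and $x\in t$ are known. By induction, $x\in l_2$ is known for a leaf $l_2$ of $\mathcal G_j$ below $t$. Since the branch is open, $l_2$ was live and does not clash with $l_1$. Hence $l_2\in L_2$, and $x\in l_1\sqcap l_2$ is known. The argument for $L_2$ is symmetric, which completes the induction.

In this situation, $x$ is also a known non-member of every other leaf in $L_2$, since those leaves clash with $l_2$. So every literal on which an omitted split could branch is already decided. This proves the claim.

*Closing the branches.* The rest follows the model construction of [BBRT18]. At the end of an open branch, let $I$ be the model given by Proposition 2.1. Suppose $\alpha$ solves $\mathcal A\cup\hat{\mathcal G}$. Neither Members Arrangement nor Propagate Minsize applies, so $\alpha(c_l)\ge|l^I|$ for every leaf $l$.

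For each live leaf $l$, take $\alpha(c_l)-|l^I|$ fresh elements. Add them to exactly those variables $S$ that are nodes with $l\in\mathcal L(S)$. Nothing is added for a leaf below a singleton, because both $\alpha(c_l)$ and $|l^I|$ sum to one over the singleton's live leaves.

By (3.1), the input equalities between nodes remain true. In any other input equality, neither side is a node. Since the Introduce rules were exhausted, neither side gains an element. Membership constraints, element constraints and set disequalities also remain true. By Lemma 2.4, each variable $S$ in the graph now has $\sum_{l\in\mathcal L(S)}\alpha(c_l)=\alpha(c_S)$ elements.

We have built a model of $\mathcal C$, a contradiction. So Arithmetic Contradiction closes every remaining branch. ∎

**Corollary 3.5 (Worst-case size).** *Over unsatisfiable inputs with at most $m$ constraints, the maximum size of a shortest proper refutation is $2^{\Theta(m^2)}$.*

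*Proof.* In Proposition 3.4, both parameters are $O(m)$. For the lower bound, apply Proposition 3.2 to $\mathcal C'_{n,n}$ with $n=\lfloor(m-8)/6\rfloor$. ∎

## 4. Complexity of Arbitrary Covers

Proposition 3.2 exploits the limited form of the bounds that the calculus passes to arithmetic. We now allow all the conflicts of Definition 2.5.

### 4.1. Upper bound

**Proposition 4.1 (Upper bound for covers).** *An unsatisfiable input with $k\ge1$ element variables has a cover with at most one conflict for each partition of those variables. In particular, $k^k$ conflicts suffice.*

*Proof.* Let $r$ range over the Venn regions of the set variables, excluding the region outside all of them. Let $\Gamma_0$ contain:

- $c_S=\sum_{r\subseteq S}c_r$ for each set variable $S$;
- $c_r=0$ if $r$ lies in exactly one side of a singleton-free input equality;
- $\sum_r c_r\ge1$ for each set disequality, summed over the regions lying in exactly one side;
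- $c_S=1$ for each constraint $S\approx\{x\}$.

Fix a partition $\pi$ of the element variables that is consistent with $\mathcal M_0$. Count $S\approx\{x\}$ as a membership literal $x\in S$. For a class $p$ of $\pi$, let $N(p)$ be the set of Venn regions consistent with all membership literals on variables of $p$. Call $p$ *active* if one of those literals is positive. Obtain $\Gamma_\pi$ from $\Gamma_0$ by adding

$$\sum_{r\in N(p_1)\cup\dots\cup N(p_j)}c_r\ \ge\ j$$

for every set $\{p_1,\dots,p_j\}$ of $j$ active classes. Every model of $\mathcal S_0\cup\mathcal M_0$ satisfies the system for its own partition.

Suppose $\mathcal A_0\cup\Gamma_\pi$ has a solution. Put $c_r$ elements in each region $r$. By Hall's marriage theorem, the active classes can be assigned distinct elements, each in one of its permitted regions. Assign the other classes distinct elements outside all sets. This is a model of the input, which is impossible. Hence each $\Gamma_\pi$ is a conflict. ∎

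### 4.2. Lower bound

We develop the matching lower bound in stages. We first construct membership constraints with many models, such that certain averages of their cardinalities are integral but belong to no model. We then show that every large family of these models has such an average. Finally, we write arithmetic constraints that accept exactly these averages.

Fix $q\ge2$, and let $h=q^3$ and $k=q^5$. Consider a directed graph with levels $0,\dots,h$, each having $q$ vertices. Its $i$th *layer* consists of all $q^2$ arcs from level $i-1$ to level $i$. Let $E$ be the set of all $k$ arcs. By a *path* we mean the arc set of a directed path from level $0$ to level $h$.

For each arc $a$, take an element variable $x_a$ and a set variable $S_a$. Let $\mathcal B$ consist of:

- $x_a\in S_a$ for every arc $a$;
- $x_a\not\approx x_b$ for distinct arcs $a,b$ in the same layer;
- $x_a\not\approx x_b$ when $b$ is in the layer after $a$ and does not start where $a$ ends.

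The *type* of an element is the set of arcs $a$ for which it lies in $S_a$. The *profile* of an interpretation is the multiset of types of the elements of $\bigcup_a S_a$.

A *sheaf* is a set of arcs that forms a perfect matching in every layer. It is the disjoint union of $q$ paths and contains no other path. A *factorization* $F$ is an ordered partition of $E$ into $q$ sheaves. Its $q^2$ paths partition $E$. We say that $F$ *respects* $B\subseteq E$ if $B$ is a union of paths of $F$.

Let $\mathcal U(F,B)$ be the family of unions of paths of $F$ that are contained in $B$. Under symmetric difference, this is a vector space over $\mathbb F_2$ of dimension at most $q^2$.

**Definition 4.2 (Obstructions).** Factorizations $F_1,\dots,F_j$ are *independent on* $B$ if they all respect $B$ and, for $2\le i\le j$,

$$\mathcal U(F_i,B)\cap\bigl(\mathcal U(F_1,B)+\dots+\mathcal U(F_{i-1},B)\bigr)=\{\emptyset,B\}.$$

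An *obstruction* is a sequence of $q$ factorizations that is independent on some $B$ with $|B|>qh$. Its *profile* is the multiset of the $q^2$ sheaves of its members.

**Lemma 4.3.**

1. *For every factorization $F$, there is a model $I_F$ of $\mathcal B$ whose profile consists of $q$ copies of each sheaf of $F$.*
2. *No model of $\mathcal B$ has the profile of an obstruction.*

*Proof.* For (1), take one element for each path of $F$, and let its type be the sheaf containing that path. Interpret $x_a$ as the element for the path through $a$. No disequality of $\mathcal B$ relates two arcs of one path.

For (2), suppose a model has the profile of an obstruction $F_1,\dots,F_q$, independent on $B$ with $|B|>qh$. There are only $q^2$ elements in $\bigcup_aS_a$. The $q^2$ variables of a layer are distinct, so each of these elements is the value of exactly one variable in each layer. By the remaining constraints, the corresponding arcs form a path contained in the element's type.

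We thus obtain one path from each of the $q^2$ sheaves, and these paths partition $E$. Let $X_j$ be the union of the $q$ paths taken from the sheaves of $F_j$. The sets $X_j\cap B$ partition $B$, and $X_j\cap B\in\mathcal U(F_j,B)$. None of them equals $B$, since $|X_j|=qh<|B|$.

Let $j$ be the largest index with $X_j\cap B\ne\emptyset$. Then $j\ge2$, and over $\mathbb F_2$,

$$X_j\cap B=B+\sum_{i<j}(X_i\cap B).$$

Since $B\in\mathcal U(F_1,B)$, the right side lies in $\sum_{i<j}\mathcal U(F_i,B)$. This contradicts independence. ∎

The next two lemmas bound the size of a family with no obstruction. Call a partition of $E$ *fine* if each part has at most $qh$ arcs.

**Lemma 4.4.** *Let $\mathcal F$ be a nonempty family of factorizations from which no obstruction can be formed. Then at least $2^{-k}|\mathcal F|$ of its members respect all parts of one fine partition.*

*Proof.* We maintain a partition of $E$ and a nonempty subfamily whose members respect all its parts. Start with $\{E\}$ and $\mathcal F$.

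Suppose a part $B$ has more than $qh$ arcs. Among sequences of at most $q$ members of the subfamily that are independent on $B$, take a longest one, $F_1,\dots,F_j$. Then $1\le j<q$. The space $\mathcal W=\sum_{i\le j}\mathcal U(F_i,B)$ has at most $2^{q^3}$ members.

No member $F$ of the subfamily extends the sequence. So for each such $F$, the space $\mathcal U(F,B)\cap\mathcal W$ contains a set $Y$ other than $\emptyset$ and $B$. One set $Y$ serves for at least a $2^{-q^3}$ fraction of the subfamily. Keep those members, and split $B$ into $Y$ and $B\setminus Y$.

Each part has at least $h$ arcs, so there are never more than $q^2$ parts. The process stops after fewer than $q^2$ rounds, with a fine partition and at least a $2^{-q^5}=2^{-k}$ fraction of $\mathcal F$. ∎

**Lemma 4.5.** *At most $q^{q^2+k/2}$ factorizations respect all parts of a given fine partition.*

*Proof.* We may assume that at least one does. Each part is then a union of at most $q$ arc-disjoint paths. For an arc $a$, let $d^+(a)$ be the number of arcs in its part with the same tail. Let $d^-(a)$ be the number with the same head.

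Consider the $p\le q$ arcs of one part in one layer. A given tail and head are joined by at most one arc. So the sum of $d^+(a)d^-(a)$ over these arcs is at most the sum of the out-degrees times the sum of the in-degrees, which is $p^2$. By the inequality of arithmetic and geometric means, the product of these $p$ numbers is at most $p^p\le q^p$. Multiplying over all parts and layers gives

$$\prod_{a\in E}d^+(a)\,d^-(a)\le q^k.$$

Within a part, in-degree equals out-degree at every vertex of levels $1,\dots,h-1$. Hence the product of $d^+$ over layers $2,\dots,h$ equals the product of $d^-$ over layers $1,\dots,h-1$. Their common value $\Delta$ satisfies $\Delta^2\le q^k$.

A factorization is determined by labeling each arc with the index of its sheaf. The first layer has at most $q^{q^2}$ labelings. In a later layer, an arc $a$ has the same label as its predecessor on its path. That predecessor is one of the $d^+(a)$ arcs of the same part that enter the tail of $a$. Labeling layer by layer, we obtain at most $q^{q^2}\Delta\le q^{q^2+k/2}$ factorizations. ∎

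**Lemma 4.6.** *In time polynomial in $k$, one can construct equalities defining new set variables from the $S_a$, $\mathsf{card}$ constraints for them, and arithmetic constraints $\mathcal A_0$, with the following property. For any interpretation of the $S_a$, the cardinalities of the defined sets extend to a solution of $\mathcal A_0$ if and only if the profile is that of an obstruction.*

*Proof.* Define $O=\bigsqcup_aS_a$. Identify a type $Y\subseteq E$ with the integer $\langle Y\rangle<2^k$ whose binary digits are its indicator vector.

For $1\le j\le q^2$ and $0\le i<jk$, bit $i$ of $\langle Y\rangle^j$ is computed from $Y$ by a Boolean circuit of polynomial size. Translate its gates into unions, intersections and complements within $O$, using fresh copies as operands. This defines the set $T_{j,i}$ of elements of $O$ for which the bit is one. Thus

$$\sum_i2^i\,|T_{j,i}|$$

is the $j$th power sum of the profile. If $|O|=q^2$, these $q^2$ power sums determine the profile, by Newton's identities.

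Suppose we are given numbers $c_{T_{j,i}}\le q^2$ and a candidate $(B,F_1,\dots,F_q)$. We can check in polynomial time that the candidate is an obstruction, using Gaussian elimination for independence. We can also check that its profile has the power sums specified by those numbers. Take a polynomial-size circuit for this test.

The constraints $\mathcal A_0$ assert $c_O=q^2$ and write each $c_{T_{j,i}}$ as a sum of $q^2$ auxiliary $0/1$ variables. These variables, and further $0/1$ variables for the candidate, are the inputs of the circuit. Each gate receives a $0/1$ variable, its defining clauses are written as linear inequalities, and the output is required to be one. ∎

Let $\mathcal E_k$ consist of $\mathcal B$ and the constraints of Lemma 4.6.

**Proposition 4.7 (Lower bound for covers).** *For $k=q^5$ with $q\ge2$, the input $\mathcal E_k$ is unsatisfiable, has $k$ element variables, and has size polynomial in $k$. Each of its covers has at least $k^{k/10}/32^k$ conflicts.*

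*Proof.* Unsatisfiability follows from Lemmas 4.3(2) and 4.6.

Extend each $I_F$ to the defined sets, so that it is a model of $\mathcal S_0\cup\mathcal M_0$. For a conflict $\Gamma$, let $\mathcal F_\Gamma$ be the family of factorizations $F$ for which $I_F$ satisfies $\Gamma$.

Suppose members $F_1,\dots,F_q$ of $\mathcal F_\Gamma$ form an obstruction. Let $J$ interpret the $S_a$ with the profile of that obstruction, and extend it to the defined sets. The input has no singleton terms. So every region lies within $O$, and membership in it depends only on an element's type. By Lemma 4.3(1), for every region $t$,

$$|t^J|=\frac1q\sum_{j=1}^q|t^{I_{F_j}}|.$$

Linear equations and inequalities are preserved by averaging, so $J$ satisfies $\Gamma$. By Lemma 4.6, its cardinalities also extend to a solution of $\mathcal A_0$. Since $\Gamma$ has no auxiliary variables, this solves $\mathcal A_0\cup\Gamma$, a contradiction.

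Lemmas 4.4 and 4.5 now give

$$|\mathcal F_\Gamma|\le2^kq^{q^2+k/2}\le4^kq^{k/2}.$$

A factorization amounts to an independent choice of a Latin square of order $q$ for each layer. There are at least $(q!)^{2q}/q^{q^2}$ such squares [vLW01, Theorem 17.2]. Since $q!\ge(q/\mathrm e)^q$ and $\mathrm e^2<8$, there are at least $(q/8)^k$ factorizations. Each belongs to $\mathcal F_\Gamma$ for some $\Gamma$ in the cover. The number of conflicts is therefore at least

$$\frac{(q/8)^k}{4^kq^{k/2}}=\frac{q^{k/2}}{32^k}=\frac{k^{k/10}}{32^k}.\qquad∎$$

**Corollary 4.8 (Worst-case number of conflicts).** *Over unsatisfiable inputs with at most $k$ element variables, the maximum size of a smallest cover is $2^{\Theta(k\log k)}$. The lower bound holds for inputs of size polynomial in $k$.*

*Proof.* Combine Proposition 4.1 with Proposition 4.7 for $q=\lfloor k^{1/5}\rfloor$. ∎

## 5. Comparison with the Singleton Encoding

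The singleton encoding replaces each element variable $x$ by a fresh set variable $X$ with $|X|=1$. It rewrites the constraints as follows.

| Constraint | Replacement |
|---|---|
| $S\approx\{x\}$ | $S\approx X$ |
| $x\in S$ | $X\setminus S\approx\emptyset$ |
| $x\notin S$ | $X\sqcap S\approx\emptyset$ |
| $x\approx y$ | $X\approx Y$ |
| $x\not\approx y$ | $X\sqcap Y\approx\emptyset$ |
| $S\not\approx T$ | $\lvert S\setminus T\rvert+\lvert T\setminus S\rvert\ge1$ |

After flattening with fresh operands, an input with $m$ constraints becomes an equisatisfiable input with $O(m)$ constraints. The result has no element variables and no set disequalities. Proposition 3.4 with $k=0$ gives the following.

**Corollary 5.1.** *The singleton encoding of any unsatisfiable input with $m$ constraints has a proper refutation of size $2^{O(m)}$, with one application of Arithmetic Contradiction.*

Thus the encoding improves the worst case of the calculus itself, from $2^{\Theta(m^2)}$ to $2^{O(m)}$.

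It also escapes Proposition 4.7. In the encoding of $\mathcal E_k$, every set variable is a Boolean combination of the $2k$ variables $S_a$ and $X_a$. Expanding into their Venn regions gives one arithmetic problem with fewer than $4^k$ region variables and total size $2^{O(k)}$. Every cover of the original input consists of $2^{\Omega(k\log k)}$ arithmetic problems.

## 6. Conclusion

We determined the worst-case cost of direct membership reasoning in two settings. In proper derivations of the calculus of Bansal et al., the best strategy may have to enumerate the placements of elements in Venn regions, at a cost of $2^{\Theta(m^2)}$. Arbitrary linear conflicts over the input's regions remove that need, but $2^{\Theta(k\log k)}$ conflicts remain necessary and sufficient.

These bounds concern unsatisfiable inputs and do not count time spent inside the arithmetic solver. They are compatible with the practical advantages reported in [BBRT18]. They do show that a solver must go beyond the conflicts of Definition 2.5, for instance by introducing singletons, to guarantee $2^{O(k)}$ arithmetic conflicts.

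Two questions remain open. The constant $c$ in the worst-case cover size $k^{ck}$ is determined here only to lie between $1/10$ and $1$. Also, $\mathcal E_k$ uses a generic circuit encoding, and we do not know whether the same bound holds without auxiliary arithmetic variables.

## References

[BBRT18] K. Bansal, C. Barrett, A. Reynolds and C. Tinelli. Reasoning with finite sets and cardinality constraints in SMT. *Logical Methods in Computer Science*, 14(4:12), 2018. arXiv:1702.06259.

[DT20] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Computational Complexity Conference*, 2020.

[ER60] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[HHK15] L. Hadarean, A. Horn and T. King. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602, 2015.

[KR07] V. Kuncak and M. Rinard. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. In *CADE*, 2007.

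[LVZ22] M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1), 2022.

[RKG18] R. Robere, A. Kolokolova and V. Ganesh. The proof complexity of SMT solvers. In *CAV*, 2018.

[SSB02] O. Strichman, S. A. Seshia and R. E. Bryant. Deciding separation formulas with SAT. In *CAV*, 2002.

[SSK11] P. Suter, R. Steiger and V. Kuncak. Sets with cardinality constraints in satisfiability modulo theories. In *VMCAI*, 2011.

[vLW01] J. H. van Lint and R. M. Wilson. *A Course in Combinatorics*. Second edition, Cambridge University Press, 2001.

[Zar02] C. G. Zarba. Combining sets with integers. In *FroCoS*, 2002.
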